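\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\gF}{\mathcal{F}}
\newcommand{\gJ}{\mathcal{J}}
\newcommand{\gE}{\mathcal{E}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\VC}{VC}
\DeclareMathOperator{\sign}{sign}

\title{On the Limitations of ERM for Domain Generalisation\\ Under Partial Shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many training domains are needed for Domain Generalisation (DG). Empirical Risk Minimisation (ERM) needs a number proportional to the capacity, $d$, of the hypothesis class, and previous minimax analyses suggest that no general purpose method can do much better. We show that this changes when the input consists of independent factors and each domain shifts only some of them. If each domain shifts a random fraction $\alpha$ of the factors, then, given $m$ examples from each of $n$ domains, the minimax excess risk is of order $\sqrt{d/(mn)}+\sqrt{d^\alpha/n}$, up to logarithms and an arbitrarily small loss in the exponent. ERM remains at $\sqrt{d/n}$, however large $m$ is. The upper bound holds for every VC class, with arbitrary label noise and no invariance assumption. We determine the exponent $\alpha$ for every family of shift patterns, and find that ERM has the optimal rate exactly when some factor belongs to every pattern. For single-factor shifts the bounds match up to constants, and with $\ln d$ factors the number of domains needed falls from nearly $d$ to $O(\ln^2 d)$.
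\end{abstract}

\section{Introduction}
Models are often trained on data from a few sources and then deployed on a new one. Domain Generalisation (DG) formalises this situation by assuming that training and test domains are drawn from a common distribution over domains \citep{blanchard2011}. Domains are usually the scarce resource: it is much easier to collect more images from one hospital than to recruit another hospital. Many methods have been designed to make better use of the available domains, but careful comparisons have found little advantage over Empirical Risk Minimisation (ERM) on the pooled data \citep{gulrajani2021}.

\citet{gouk2022} proposed a minimax explanation. For a class of capacity $d$, their bound on the excess risk of ERM scales as $\sqrt{d/(mn)}+\sqrt{d/n}$, where $n$ is the number of domains and $m$ is the number of examples in each. They argue that ERM cannot be substantially improved under covariate shift, even if the domains are also assumed to be close in an integral probability metric or to have bounded density ratios. Their advice for reducing the number of domains is to build problem-specific invariances into the hypothesis class. This leaves a basic question. Is there a restriction on how domains differ that lets some algorithm use far fewer domains than ERM, \emph{whatever the hypothesis class}?

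We show that there is. Suppose the input is made up of several factors, such as subject, background and lighting, and that different domains shift different factors. The domains can be mutually singular, and ERM gains nothing in rate. Nevertheless, the capacity $d$ in the cross-domain term can be replaced by $d^\alpha$, where $\alpha$ measures the fraction of factors that a domain shifts.

Our contributions are the following.
\begin{itemize}
\item We determine the exponents of the minimax excess risk for every family of shift patterns. About $d^\alpha$ domains suffice for every class of capacity $d$, and are necessary for some.
\item We show that ERM needs of order $d$ domains in the same setting, as does every method that only looks at the predictions of models on the observed inputs.
\item For disjoint shift patterns we obtain the rate up to constants, along with an exponential separation from ERM. Both separations persist when the algorithm must return a member of the hypothesis class.
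\end{itemize}

\section{Related Work}
The closest work is that of \citet{gouk2022}, whose data model and performance measure we adopt. Their covariate shift setting is the one-factor case of ours, and there we recover their rate. \citet{wang2024} also attribute the failure of DG methods to a shortage of domains, while \citet{garg2021} show that domain labels can bring computational benefits. \citet{dwork2025} characterise the number of domains needed for a per-domain error criterion by a domain shattering dimension, which can be as large as the VC dimension. Their lower bound adds domains with flipped labels, so it does not apply under covariate shift.

Small domain counts have been obtained for particular models. \citet{chen2022} need logarithmically many domains in a linear Gaussian model, and \citet{gao2023} show that targeted augmentations reduce the number of domains needed for linear regression. \citet{dong2023} and \citet{simchowitz2023} study extrapolation to new combinations of features, for additive and bilinear predictors respectively. In contrast, we place no structural condition on the models or the labels. Our assumption on the domains is a version of the sparse mechanism shift hypothesis \citep{scholkopf2021}, although the shifts need not be sparse.

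Our proofs borrow several ideas. Bounding Bayesian excess risk through the chain rule for mutual information is standard \citep{baxter1997,xu2022}, as is Maurey's replacement of a mean by a few samples \citep{pisier1981}. Lemma~\ref{lem:diag} was suggested by the sparse grids of \citet{smolyak1963}, and Lemma~\ref{lem:compress} is an analogue of the inequality of \citet{loomis1949} for lossy compression. \citet{holzman2026} also control a class on a product space through its axis-parallel slices. They obtain uniform laws of large numbers from i.i.d.\ samples, whereas we are concerned with labels observed on only a few slices.

\section{Domain Generalisation Under Partial Shifts}
\paragraph{The DG setting}
Labels take values in $\{-1,1\}$ and we use the zero--one loss. An environment, $E$, is a distribution over domains, each of which is a distribution over pairs $(x,y)$. The training set, $S$, contains $m$ i.i.d.\ examples from each of $n$ i.i.d.\ domains. The transfer risk, $L_E(h)$, is the probability that $h$ misclassifies an example from a fresh domain. For a hypothesis class, $\gF$, and a set of environments, $\gE$, the minimax excess risk is
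\[
M(\gF,\gE,m,n)=\inf_A\sup_{E\in\gE}\Big\{\E[L_E(A(S))]-\inf_{f\in\gF}L_E(f)\Big\}.
\]
Algorithms may be randomised and may return any classifier. We write $M_{\mathrm{prop}}$ when they must return a member of $\gF$. We say that $\gF$ has \emph{capacity} $d\ge1$ if either $\ln|\gF|\le d$ or $\VC(\gF)\ln(emn)\le d$.

\paragraph{Partial shifts}
Let the input space be a product of $k$ factors, $X=X_1\times\dots\times X_k$, and write $x_J$ for the coordinates of $x$ in $J\subseteq[k]$. We take each $X_i$ to be countable to avoid questions of measurability; no bound depends on their sizes. Fix a family, $\gJ$, of $p\ge1$ nonempty subsets of $[k]$, which we call \emph{shift patterns}. An environment in $\gE_\gJ$ is specified by:
\begin{itemize}
\item a product distribution, $\mu=\mu_1\otimes\dots\otimes\mu_k$, on $X$;
\item an arbitrary function, $\eta:X\to[-1,1]$;
\item for each $J\in\gJ$, a random distribution, $Q$, on $X_J$ with mean $\E[Q]=\mu_J$.
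\end{itemize}
To draw a domain, choose $J$ uniformly from $\gJ$ and then draw the corresponding $Q$. The inputs in this domain follow $Q\otimes\mu_{[k]\setminus J}$, and the labels satisfy $\E[y|x]=\eta(x)$. The algorithm is told the pattern of each training domain. It is not told $\mu$, $\eta$ or any $Q$, and it receives no description of the test domain.

The condition on the mean says that domains are subpopulations of $\mu$, selected according to the factors in $J$. For example, a domain may \emph{freeze} these factors, meaning that $Q$ is a point mass at a draw from $\mu_J$. A test input always has distribution $\mu$. When $k=1$, the set $\gE_\gJ$ contains every covariate shift problem on $X$.

The quantity that governs our results is the \emph{shift exponent},
\begin{equation}\label{eq:alpha}
\alpha=\min_{\pi}\max_{i\in[k]}\Pr_{J\sim\pi}(i\in J)=\max_{w}\min_{J\in\gJ}\sum_{i\in J}w_i,
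\end{equation}
where $\pi$ and $w$ range over distributions on $\gJ$ and $[k]$. The two expressions agree by linear programming duality, and $1/\alpha$ is the fractional matching number of $\gJ$. If $\gJ$ consists of all sets of size $s$, then $\alpha=s/k$. If the patterns are disjoint, then $\alpha=1/p$. We have $\alpha=1$ exactly when some factor belongs to every pattern, since otherwise the uniform $\pi$ gives $\alpha\le1-1/p$.

\section{How Many Domains Does One Really Need?}
We first establish the rate of ERM, and then bound the minimax excess risk from above and below.

\subsection{The Excess Risk of ERM}
Call an algorithm \emph{evaluation-based} if it accesses each training or test input, $x$, only through the predictions $(f(x))_{f\in\gF}$. It may use the labels, domain memberships and patterns freely. This covers ERM with any fixed regulariser, minimisation of the worst-domain risk, penalties on the variance of the risk across domains, and ensembles of such models.

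\begin{theorem}\label{thm:erm}
There is a universal $c>0$ with the following property. For every $\gJ$ and every integer $d\ge4$, there are $X$ and $\gF$ with $|\gF|=2^d$ such that, for all $m$ and $n$, every evaluation-based algorithm has expected excess risk at least
\[
c\min\Big\{1,\sqrt{\frac{d}{kn}}\Big\}
\]
on some $E\in\gE_\gJ$.
\end{theorem}
See Appendix~\ref{app:erm} for the proof.

\textbf{Discussion}\quad For fixed $k$, this matches the $O(\sqrt{d/n})$ upper bound for ERM of \citet{gouk2022}. Partial shifts are therefore as hard for ERM as unrestricted covariate shift, and neither regularisation nor more data per domain improves the rate.

\subsection{General Shift Patterns}
\subsubsection{An Upper Bound on the Minimax Excess Risk}
The following is our main result.

\begin{theorem}\label{thm:main}
For every $k$ and $\gamma\in(0,1/2)$ there is a constant $C$ such that, for every $\gJ$ and every $\gF$ of capacity $d$,
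\[
M(\gF,\gE_\gJ,m,n)\le C\ln^C(ed)\left[\sqrt{\frac{d}{mn}}+\Big(\frac{d^\alpha}{n}\Big)^{1/2-\gamma}\right].
\]
\end{theorem}
See Appendix~\ref{app:main} for the proof.

\textbf{Discussion}\quad At any fixed accuracy, about $d^\alpha$ domains with $d^{1-\alpha}$ examples each are enough. Up to logarithms, this is the same total amount of data as in i.i.d.\ learning.

To see why a gain is possible, let $k=2$ and let each domain be a row or a column of $X_1\times X_2$. The training domains, together with the row and column of the test point, cross in a grid of about $n^2/4$ points. Only the test point lies outside the training domains, which suggests an effective sample size of order $n^2$. This is not a proof: the grid points are not in the training set, the labels are arbitrary, and for general patterns no two domains need intersect.

The proof instead places a prior on the problem and treats the best model as a hint of $d$ nats. After $n$ domains, one more domain carries only about $d/n$ nats about the hint, yet its data make the hint useless within that domain. The useful part of the hint therefore has a short description on each slice $\{x:x_J=v\}$. We combine these descriptions into a global one of length about $(d/n)^{1/(1-\alpha)}$, which is less than $d/2$ once $n\gg d^\alpha$. Repeating this step removes the hint altogether.

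\subsubsection{A Matching Lower Bound}
\begin{theorem}\label{thm:lower}
For every $k$ there is $c_k>0$ with the following property. For every $\gJ$ and every integer $d\ge1$, there are $X$ and $\gF$ with $|\gF|\le2^d$ such that, for all $m$ and $n$,
\[
M(\gF,\gE_\gJ,m,n)\ge c_k\min\left\{1,\sqrt{\frac{d}{mn}}+\sqrt{\frac{d^\alpha}{n}}\right\}.
\]
\end{theorem}
See Appendix~\ref{app:lower} for the proof.

\textbf{Discussion}\quad Fix $k$ and let $m$ be large. In the worst case over classes with $\ln|\gF|\le d$, the number of domains needed for a small excess risk $\epsilon$ is $d^\alpha/\epsilon^2$, up to powers of $\ln d$ and an arbitrarily small power of $1/\epsilon$. ERM needs $d/\epsilon^2$. Hence \emph{ERM has the optimal worst-case rate if some factor belongs to every pattern, and is polynomially suboptimal otherwise.} Benchmarks in which all domains vary the same factor, such as image style, correspond to the first case.

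\subsection{Disjoint Shift Patterns}
When the patterns are disjoint, a more direct argument removes the losses in Theorem~\ref{thm:main} and gives a mild dependence on the number of patterns.

\begin{theorem}\label{thm:disjoint}
There is a universal constant $C$ such that, if $\gJ$ consists of $p$ pairwise disjoint sets and $\gF$ has capacity $d$, then
\[
M(\gF,\gE_\gJ,m,n)\le Cp\left[\sqrt{\frac{d}{mn}}+\sqrt{\frac{d^{1/p}}{n}}\right].
\]
\end{theorem}
See Appendix~\ref{app:disjoint} for the proof.

\textbf{Discussion}\quad For fixed $k$ this matches Theorem~\ref{thm:lower} up to a constant. Now suppose there are $k=\lceil\ln d\rceil$ factors, each domain shifts one of them, and $m\ge d$. Then $O(\ln^2(d)/\epsilon^2)$ domains suffice for every class of capacity $d$, while Theorem~\ref{thm:erm} shows that ERM can need $\Omega(d/(\epsilon^2\ln d))$. \emph{The gap between ERM and the best algorithm can therefore be exponential.}

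\subsection{Selecting a Model From the Class}
\citet{gouk2022} define the minimax excess risk using algorithms that return a member of $\gF$. Our separations also hold under this definition.

\begin{theorem}\label{thm:proper}
After enlarging $C$, the following holds in the setting of either Theorem~\ref{thm:main} or Theorem~\ref{thm:disjoint}. Let $b(d,m,n)$ be the upper bound in that theorem, let $N\ge1$ be an integer, and let $\gF$ have capacity $d$ for $Nn$ domains. Then
\[
M_{\mathrm{prop}}(\gF,\gE_\gJ,m,Nn)\le b(d,m,n)+N^{-1/2}.
\]
\end{theorem}
See Appendix~\ref{app:proper} for the proof.

\textbf{Discussion}\quad Returning a member of $\gF$ costs at most a further factor of order $\epsilon^{-2}$ in the number of domains, and leaves the dependence on $d$ unchanged. We do not know whether this factor is necessary.

\section{Conclusion}
When different domains shift different factors, the number of domains needed for DG is governed by $d^\alpha$ rather than $d$. This requires no invariance in the hypothesis class and no assumption on the labels beyond covariate shift. ERM cannot exploit it, and neither can any other objective built from the predictions of models on the observed data. For data collection, the results suggest varying \emph{which} factors change between domains.

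Our results are statistical. The algorithms are obtained from a minimax theorem, and we do not claim that they are computationally efficient. They also rely on observed, independent factors and known patterns. Finding efficient versions, weakening these assumptions, and removing $\gamma$ from Theorem~\ref{thm:main} remain open.

\appendix

\section{Proof of Theorem \ref{thm:erm}}\label{app:erm}
Throughout the appendices, entropy, $H$, and mutual information, $I$, are measured in nats, and $\Phi$ is the standard normal distribution function.

\begin{proof}
Let $x_i=(g_i,s_i)\in\mathbb{R}^{2^d}\times\{-1,1\}$. Set $y=\prod_is_i$, and let $\gF$ contain the models $f_b(x)=(\prod_is_i)\sign(\sum_ig_{i,b})$ for $b\in[2^d]$. Put $\theta^2=d\ln2/(2n)$. In the environment $E_a$, each $s_i$ is a fair sign, each $g_i$ is independently distributed as $\mathcal N(\theta e_a/k,\mathrm{Id})$, and each domain freezes the factors in its pattern. Choose $a\in[2^d]$ uniformly.

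For a domain with pattern $J$, consider the statistic
\[
\sum_{i\in J}g_i+(k-|J|)\theta e_a/k\ \sim\ \mathcal N(\theta e_a,|J|\,\mathrm{Id}).
\]
Given this statistic and $J$, the law of the labels and predictions in the domain does not depend on $a$. The training data seen by an evaluation-based algorithm therefore have mutual information at most $n\theta^2/2$ with $a$.

At the test point the algorithm sees $w=(f_b(x))_b$. The signs $y$ and $(yw_b)_b$ are independent. All are fair except $yw_a$, which has mean $\beta=2\Phi(\theta/\sqrt k)-1$. Thus $(y,w)$ has density $1+\beta yw_a$ with respect to the uniform distribution. Let $h(w)\in[-1,1]$ be the mean prediction of the trained classifier, and let $\hat h_b$ be the mean of $h(w)w_b$ for uniform $w$. The risk of $h$ exceeds that of $f_a$ by $\beta(1-\hat h_a)/2$.

Bessel's inequality gives $\sum_b\hat h_b^2\le1$, so one can guess that $a=b$ with probability $\hat h_b^2$. Fano's inequality then yields
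\[
\E[\hat h_a^2]\le\frac{n\theta^2/2+\ln2}{d\ln2}\le\frac12.
\]
The average excess risk is at least $\beta(1-2^{-1/2})/2$, which has the required order. Finally, to make $X$ countable, round the Gaussians to a fine rational grid. The labels and predictions take finitely many values, so their joint law converges in total variation as the mesh tends to zero.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
We use two standard facts repeatedly. Pinsker's inequality states that $(\int g\,dP-\int g\,dP')^2\le2\,\mathrm{KL}(P\|P')$ whenever $|g|\le1$. Also, if $B_1$ and $B_2$ are independent given $(U,B_0)$, then
\begin{equation}\label{eq:submod}
I(U;B_1|B_0,B_2)\le I(U;B_1|B_0).
\end{equation}
A variable is \emph{generated from} $B$ if it is a function of $B$ and of fresh independent randomness.

\subsection{Reduction to a Bayesian comparison}
Let $(E,W)$ be a finitely supported random pair with $E\in\gE_\gJ$ and $H(W)\le d$. Given this pair, draw from $E$ a training set, $S$, with $R$ domains of each pattern, and an independent test example, $(x,y)$. Let $\phi$ be a convex function on $[-1,1]$ with $2$-Lipschitz derivative. The value of side information $B$ is
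\[
\val(B)=\E\,\phi(\E[y|B,x]).
\]
By Jensen's inequality, $\val(B')\le\val(B)$ whenever $B'$ is a function of $(B,x)$. In the other direction, suppose $B'$ is generated from $(B,x)$, and put $q=\E[y|B,x]$. Then $q'=\E[y|B',x]$ equals $\E[q|B',x]$, and expanding $\phi(q)$ around $q'$ gives
\begin{equation}\label{eq:degrade}
\val(B)-\val(B')\le\E\Var(q|B',x)\le\E(q-\hat q)^2
\end{equation}
for every function $\hat q$ of $(B',x)$. Define $\Delta(d,R)$ to be the supremum of $\val(W)-\val(S)$ over all such pairs and all such $\phi$. Taking $B'$ constant in \eqref{eq:degrade} shows that $\Delta\le1$.

\begin{lemma}\label{lem:reduce}
Let $\gF$ have capacity $d$, let $n\ge4p$, and put $R=\lfloor n/(4p)\rfloor$. For a universal constant $C_0$,
\[
M(\gF,\gE_\gJ,m,n)\le\frac12\sqrt{\Delta(d,R)}+C_0\sqrt{\frac d{mR}}+\frac{3p^2}n.
\]
\end{lemma}
\begin{proof}
By the Chernoff bound, every pattern occurs at least $2R$ times, except with probability $pe^{-n/(8p)}\le3p^2/n$. We condition on the patterns and assume this event.

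First suppose $\ln|\gF|\le d$, and use $R$ domains of each pattern. Identify an algorithm with its mean prediction, $h(S,x)\in[-1,1]$. There are countably many pairs $(S,x)$, so the algorithms form a compact convex set in the product topology. For each $(E,f)$, the excess risk $\frac12\E[y(f(x)-h(S,x))]$ is affine and continuous in $h$. The theorem of \citet{fan1953} allows the minimum and supremum to be exchanged for a function that is affine in both arguments and continuous in a minimising argument ranging over a compact convex set. It is therefore enough to find a good algorithm for each finitely supported prior on $(E,f)$.

Fix such a prior and let $W=f$. Take $\phi(u)=u^2$ for $|u|\le\lambda$ and $\phi(u)=2\lambda|u|-\lambda^2$ otherwise. Since $2\lambda|u|-\lambda^2\le\phi(u)\le2\lambda|u|$,
\[
\E[yW(x)]\le\E\big|\E[y|W,x]\big|\le\E\big|\E[y|S,x]\big|+\frac\lambda2+\frac{\Delta(d,R)}{2\lambda}.
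\]
Optimising $\lambda$ shows that $h=\sign\E[y|S,x]$ has average excess risk at most $\frac12\sqrt{\Delta(d,R)}$.

Now suppose $\VC(\gF)\ln(emn)\le d$. We use the other $R$ domains of each pattern to replace $\gF$ by a finite class. If every factor is omitted by some pattern, we can assemble $L=mR$ i.i.d.\ points from $\mu$, by taking each coordinate from domains that do not shift it. Keep one model for each labelling of these points. By Sauer's lemma there are at most $(L+1)^{\VC(\gF)}\le e^d$ of them. For a class of sets of VC dimension $v$, the expected largest deviation between empirical and true measure on $L$ points is at most $C_0\sqrt{v/L}$ \citep{devroye2001}. Applied to the sets on which members of $\gF$ disagree with a fixed $f$, this shows that the representative of $f$ has expected risk at most $L_E(f)+C_0\sqrt{d/(mR)}$. We then apply the finite case.

In the remaining case, $\alpha=1$, we do not assemble points in this way. Instead, for this case only, the middle term of the lemma is to be read as $C_0\sqrt{d/R}$. It follows from the same argument using the first inputs of $R$ domains. Since $d^\alpha=d$, this term is within the bounds claimed in Theorems~\ref{thm:main} and~\ref{thm:disjoint} whenever those bounds are less than one.
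\end{proof}

It remains to bound $\Delta$. From here on the prior and $\phi$ are fixed.

\subsection{Ghost samples}
Arrange the training domains into a fixed sequence of \emph{rounds}. Let $Z_j$ consist of the data from the first $j$ rounds, together with $k$ multisets. The $i$th multiset contains the $i$th coordinate of the test input, $x$, and the $i$th coordinate of the first input of every domain in a later round. Then $Z_j$ is a function of $Z_{j+1}$ and of $(S,x)$. We write $Z_\infty$ for the last of these variables.

Given $E$, the inputs contributing to the multisets are i.i.d.\ from the product measure $\mu$. Hence, given $(E,W,Z_j)$, their coordinates are assigned by $k$ independent uniform permutations. In particular, each of these inputs, including $x$, has law $\nu_j$, the product of the uniform distributions on the multisets. Unlike $\mu$, this measure is determined by $Z_j$.

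For each pattern $J$, we can regard $(x,y)$ as an example from a fresh domain with pattern $J$. The \emph{ghost sample}, $G_J$, consists of $t-1$ further examples from that domain, where $t$ is uniform on $[m]$. Formally, we draw $Q$ from its conditional law given $(E,x_J)$ and then sample the examples, so $G_J$ is generated from $(E,x_J)$.

A \emph{hint at $(j_0,A)$}, for $A\subseteq[k]$, is a variable $U$ generated from $(W,Z_{j_0},x_A)$. It has \emph{rate} $D>0$ if $I(U;Z_\infty|Z_{j_0},x_A)\le D$. By the chain rule, it is then also a hint of rate $D$ at $(j,A)$ for all $j\ge j_0$. Note that $W$ is a hint of rate $d$ at $(0,\emptyset)$. For $j\ge j_0$ and a pattern $J$, define
\[
q=\E[y|Z_j,U,x],\qquad g_J(G,x)=\E[y|Z_j,G_J=G,x],\qquad\bar g_J=\E[g_J(G_J,x)|Z_j,U,x],
\]
\[
b_j(J)=\E(q-\bar g_J)^2,\qquad\iota_j(J)=I(U;G_J|Z_j,x_{A\cup J}).
\]

\begin{lemma}\label{lem:ghost}
Let $U$ be a hint of rate $D$ at $(j_0,A)$, and let $J$ be disjoint from $A$. Suppose each of the rounds $j_0+1,\dots,j_0+r$ contains a domain with pattern $J$. Then, with $j$ ranging over $j_0,\dots,j_0+r-1$:
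\begin{enumerate}
\item[(a)] given $Z_j$, the coordinates of $x$ outside $A\cup J$ are independent of $(U,G_J,x_{A\cup J})$;
\item[(b)] the average of $b_j(J)$ is at most $2d/(mr)$;
\item[(c)] the average of $\iota_j(J)$ is at most $D/r$;
\item[(d)] $\val(Z_j,U)\le\val(Z_j)+2b_j(J)+4\iota_j(J)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) holds because $x$ has the product law $\nu_j$ given $(E,W,Z_j)$, while $(U,G_J)$ is generated from $(E,W,Z_j,x_{A\cup J})$. For the next two parts, let $(z^t,y^t)_{t\le m}$ be the examples of a domain with pattern $J$ in round $j+1$.

For (b), note that $q-\bar g_J$ is a conditional expectation of $\E[y|Z_j,U,G_J,x]-g_J(G_J,x)$. Jensen's inequality, Pinsker's inequality and data processing give
\[
b_j(J)\le2I(y;U|Z_j,G_J,x)\le2I(y;W|Z_j,G_J,x).
\]
Let $Z_j^\circ$ and $Z_j^-$ be obtained from $Z_j$ by removing from the multisets the coordinates of $x$ and of $z^1$, respectively. Given $(E,W)$, these have the same law. The first is independent of the test domain and its examples, and the second is independent of $(z^t,y^t)_{t\le m}$. Moreover, $(Z_j,x)$ and $(Z_j^\circ,x)$ determine each other. Since the examples within a domain are exchangeable,
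\[
I(y;W|Z_j,G_J,x)=\frac1m\sum_{t=1}^mI\big(y^t;W\,\big|\,Z_j^-,z^{\le t},y^{<t}\big)\le\frac{H(W|Z_j)-H(W|Z_{j+1})}m.
\]
The inequality is the chain rule: $(Z_j^-,z^1)$ determines $Z_j$, and $Z_{j+1}$ determines $Z_j^-$ and all $m$ examples. Summing over $j$ proves (b).

For (c), condition on $(E,W,Z_j,x_A)$, from which $U$ is generated. Because $J$ is disjoint from $A$, both $x_J$ and $z^1_J$ follow the marginal of $\nu_j$ on $X_J$. Given these values, further examples from the two domains are generated in the same way. So $(x_J,G_J)$ has the same conditional law as $(z^1_J,(z^s,y^s)_{2\le s\le t})$ with $t$ uniform, and the latter is generated from $Z_{j+1}$. Therefore
\[
\iota_j(J)\le I(U;x_J,G_J|Z_j,x_A)\le I(U;Z_{j+1}|Z_j,x_A),
\]
and these terms sum to at most $D$.

For (d), we have $\E[y|Z_j,x]=\E[g_J(G_J,x)|Z_j,x]$. By Pinsker's inequality and (a), the mean squared distance between this and $\bar g_J$ is at most $2I(U;G_J|Z_j,x)=2\iota_j(J)$. Now apply \eqref{eq:degrade}.
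\end{proof}

A \emph{code of size $s$} is a list of $s$ conditionally independent draws from the law of $G_J$ given $(Z_j,U,x_{A\cup J})$. Let $\hat q$ be the average of $g_J(\cdot,x)$ over the list. By (a), given $(Z_j,U,x)$, this is an average of $s$ independent variables in $[-1,1]$ with mean $\bar g_J$. By \eqref{eq:submod}, the code has mutual information at most $s\,\iota_j(J)$ with $U$, given $(Z_j,x_{A\cup J})$.

\subsection{Diagonals are controlled by boxes}
A code describes $q$ along one slice. Boxes can be covered by few slices, but a set of independent points cannot. The next lemma connects the two.

\begin{lemma}\label{lem:diag}
Let $\rho$ be a monotone submodular function on the finite subsets of $\N^k$, with $\rho(\emptyset)=0$, that is invariant under separate permutations of $\N$ in each coordinate. Let $T$ be a power of two. If $\rho([a_1]\times\dots\times[a_k])\le h$ whenever $\prod_ia_i=T$, then
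\[
\rho\big(\{(t,\dots,t):t\in[T]\}\big)\le\Lambda_Th,\qquad\text{where }\Lambda_T=(4\log_2(2T))^{k-1}.
\]
\end{lemma}
\begin{proof}
Write $\rho(A|B)=\rho(A\cup B)-\rho(B)$, which is nonincreasing in $B$, and let $T=2^\ell$. The case $k=1$ is trivial. Let $k=2$.

For $a\in\{T,T/2,\dots,1\}$, choose disjoint sets of columns, $B_a$, with $|B_a|=T/a$. Let $u\notin[T]$ be a row, and let $v$ be a column outside all the $B_a$. For $a\in\{T,T/2,\dots,1,0\}$, put
\[
C_a=\bigcup_{a''>a}[a'']\times B_{a''},\qquad e_a=\rho\big(\{(u,v)\}\,\big|\,C_a\cup([a]\times\{v\})\big).
\]
Symmetry and submodularity give $e_T\le\rho([T]\times\{v\})/T\le h/T$.

Fix $a\ge1$ and let $a'=\lfloor a/2\rfloor$. List $B_a$ as $c_1,\dots,c_{T/a}$, and set
\[
A=\{u\}\times B_a,\qquad A_t=\{(u,c_t)\},\qquad D_t=C_a\cup([a']\times B_a)\cup([a]\times\{c_1,\dots,c_t\}).
\]
Exchanging the columns $c_t$ and $v$ maps $D_t$ to a superset of $C_a\cup([a]\times\{v\})$, and maps $D_{t-1}$ to a subset of $C_{a'}\cup([a']\times\{v\})$. Therefore
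\[
e_{a'}-e_a\le\rho(A_t|D_{t-1})-\rho(A_t|D_t)\le\rho(A|D_{t-1})-\rho(A|D_t),
\]
where the second step uses $\rho(A|D_t\cup A_t)\le\rho(A|D_{t-1}\cup A_t)$. Summing over $t$, and using $a/2\le a'+1\le a$,
\[
\frac Ta(e_{a'}-e_a)\le\rho(A|[a']\times B_a)\le\frac{\rho([a'+1]\times B_a)}{a'+1}\le\frac{2h}a.
\]
There are $\ell+1$ such steps, so $e_0\le(2\ell+3)h/T$. We also have $\rho(C_0)\le(\ell+1)h$. A diagonal of length $T$ placed on rows and columns not used by $C_0$ therefore has value at most $\rho(C_0)+Te_0\le4(\ell+1)h$.

For $k>2$, define $\rho'$ on $\N^{k-1}$ by applying $\rho$ after duplicating the first coordinate. Let $[a]\times B$ be a box of volume $T$ in $\N^{k-1}$. The two-dimensional case, applied to $A\mapsto\rho(A\times B)$ with $a$ in place of $T$, gives $\rho'([a]\times B)\le4(\ell+1)h$. The result follows by applying the induction hypothesis to $\rho'$.
\end{proof}

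\subsection{Compressing a hint}
Fix an integer $K\ge1$ and $\delta\in(0,1/2]$, and put $\kappa=9\delta^{-1-1/K}\ln(128/\delta)$.

\begin{lemma}\label{lem:compress}
Let $U$ be a hint at $(j,\emptyset)$ such that $b_j(J)\le\delta$ and $\iota_j(J)\le\iota$ for every $J\in\gJ$. Let $T$ be a power of two with $T^{1-\alpha}\ge\kappa\iota$. Then there is a hint $U'$ of rate $2KT$ at $(j,\emptyset)$ with
\[
\val(Z_j,U)\le\val(Z_j,U')+3(128\Lambda_T)^K\delta.
\]
\end{lemma}
\begin{proof}
Write $Z=Z_j$. Given $Z$, the input $x$ has law $\nu_j$ and is independent of $U$. We regard $q$ as a function of the input that is determined by $(Z,U)$. The new hint will consist of noisy readings of this function at $K$ scales.

\emph{Readings.} A \emph{$\sigma$-reading} at a point $z$ is a pair of independent random signs with means $\frac12\cos(q(z)/\sigma)$ and $\frac12\sin(q(z)/\sigma)$. For $B$ generated from $(Z,U,x)$, define
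\[
V_\sigma(B)=\sigma^2\,\E\big|e^{\ii q/\sigma}-\E[e^{\ii q/\sigma}|Z,B,x]\big|^2,
\]
where $q=q(x)$. This does not increase when $B$ is enlarged, and it is at most both $\sigma^2$ and $\E\Var(q|Z,B,x)$. The divergence between signs with means $a,b\in[-\frac12,\frac12]$ lies between $\frac12(a-b)^2$ and $\frac43(a-b)^2$. Hence a fresh $\sigma$-reading, $Y$, at $x$ satisfies
\begin{equation}\label{eq:reading}
\frac{V_\sigma(B)}{16\sigma^2}\le I(U;Y|Z,B,x)\le\frac{V_\sigma(B)}{3\sigma^2}.
\end{equation}
The lower bound keeps the more informative of the two signs, and the upper bound uses \eqref{eq:submod}.

For every function $\hat q$ of $(Z,B,x)$, we also have
\begin{equation}\label{eq:unwrap}
\E\Var(q|Z,B,x)\le3V_\sigma(B)+4\,\E\big[(q-\hat q)^2\mathbf 1(|q-\hat q|>\sigma)\big].
\end{equation}
To see this, let $q'$ be a conditionally independent copy of $q$, so that the left side is $\frac12\E(q-q')^2$. If $|q-q'|\le\pi\sigma$, then $(q-q')^2\le\frac{\pi^2}4\sigma^2|e^{\ii q/\sigma}-e^{\ii q'/\sigma}|^2$. Otherwise, one of $q$ and $q'$ is at distance at least $|q-q'|/2>\sigma$ from $\hat q$.

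\emph{Induction over scales.} Let $\sigma_l^2=\delta^{1-l/K}$ and $v_l=(128\Lambda_T)^l\delta$ for $l=0,\dots,K$. We construct $O_l$, generated from $(Z,U)$, such that $V_{\sigma_l}(O_l)\le v_l$. We can take $O_0$ to be empty. Suppose $O_l$ has been constructed, and write $\sigma=\sigma_{l+1}$.

Let $\Gamma$ be a code for any pattern $J$, of size $s=\lceil8\sigma_l^{-2}\ln(128/\delta)\rceil$, and let $\hat q$ be its estimate. Split according to which of $|q-\bar g_J|$ and $|\bar g_J-\hat q|$ is larger. Hoeffding's inequality gives
\[
\E\big[(q-\hat q)^2\mathbf 1(|q-\hat q|>\sigma_l)\big]\le4\delta+16\Pr(|\bar g_J-\hat q|>\sigma_l/2)\le4\delta+32e^{-s\sigma_l^2/8}\le\tfrac{17}4\delta.
\]
By \eqref{eq:unwrap}, $\E\Var(q|Z,O_l,\Gamma,x)\le3v_l+17\delta\le20v_l$. By \eqref{eq:reading}, a $\sigma$-reading at $x$ then satisfies
\begin{equation}\label{eq:perpoint}
I(U;Y|Z,O_l,\Gamma,x)\le7v_l/\sigma^2.
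\end{equation}

For each $i\in[k]$, draw a fresh i.i.d.\ sequence, $\xi_i(1),\xi_i(2),\dots$, from the $i$th marginal of $\nu_j$. For each $u\in\N^k$, take an independent $\sigma$-reading, $Y_u$, at $\xi(u)=(\xi_i(u_i))_i$. The function
\[
\rho(A)=I\big(U;(Y_u)_{u\in A}\,\big|\,Z,O_l,\xi\big)
\]
is monotone and symmetric, and it is submodular by \eqref{eq:submod}.

Consider a box, $A$, with sides $a_i$ and volume $T$. Averaging $\sum_{i\in J}\ln a_i$ over the optimal $\pi$ in \eqref{eq:alpha} shows that some $J\in\gJ$ has $\prod_{i\in J}a_i\le T^\alpha$. For each value of $u_J$ in the box, draw an independent code of size $s$ at $\xi(u)_J$. The codes, the readings and $O_l$ are independent given $(Z,U,\xi)$. Reveal the codes first and then the readings. By \eqref{eq:submod}, each code contributes at most $s\iota$, and each reading contributes no more than it would given only $(Z,O_l,\xi)$ and the code of its own slice. So \eqref{eq:perpoint} gives
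\[
\rho(A)\le T^\alpha s\iota+7Tv_l/\sigma^2\le8Tv_l/\sigma^2,
\]
where we used $s\le\kappa\delta/\sigma^2$ and $\kappa\iota\le T^{1-\alpha}$.

Let $O_{l+1}$ consist of $O_l$ and the first $T$ diagonal points, $\xi(t,\dots,t)$, with their readings. The test input is distributed like one further diagonal point, and the increments of $\rho$ along the diagonal are nonincreasing. Lemma~\ref{lem:diag} therefore gives $I(U;Y|Z,O_{l+1},x)\le8\Lambda_Tv_l/\sigma^2$. By \eqref{eq:reading}, $V_\sigma(O_{l+1})\le128\Lambda_Tv_l=v_{l+1}$, which completes the induction.

\emph{The new hint.} Take $U'=O_K$. It consists of $2KT$ signs, together with points that are independent of $U$ given $Z$. Hence $I(U';Z_\infty|Z)\le I(U';U|Z)\le2KT$. Since $\sigma_K=1$ and $|q|\le1$, \eqref{eq:unwrap} with $\hat q=0$ gives $\E\Var(q|Z,U',x)\le3v_K$. The claim follows from \eqref{eq:degrade}.
\end{proof}

\subsection{Removing the hint}
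\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $K=\lceil1/\gamma\rceil$. Use $R$ rounds, each containing one domain of every pattern, and put $r=\lfloor R/(\lceil\log_2d\rceil+1)\rfloor$. Suppose that $\delta\le1/2$ satisfies
\begin{equation}\label{eq:conditions}
r\ge16pK\kappa d^\alpha\qquad\text{and}\qquad mr\ge4pd/\delta.
\end{equation}
Let $U$ be a hint of rate $D\le d$ at $(j_0,\emptyset)$, with $j_0+r\le R$. Parts (b) and (c) of Lemma~\ref{lem:ghost} bound $2p$ averages. Normalising and adding them, we find a single $j\in[j_0,j_0+r)$ such that
\[
b_j(J)\le\frac{4pd}{mr}\le\delta\qquad\text{and}\qquad\iota_j(J)\le\iota:=\frac{2pD}r\qquad\text{for all }J\in\gJ.
\]
Passing from $Z_{j_0}$ to $Z_j$ does not decrease the value.

If $D>4K$, let $T$ be the largest power of two not exceeding $D/(4K)$. Then
\[
\kappa\iota\le\frac D{8Kd^\alpha}\le\Big(\frac D{8K}\Big)^{1-\alpha}\le T^{1-\alpha}.
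\]
So Lemma~\ref{lem:compress} replaces $U$ with a hint of rate $D/2$, and loses at most $3(128\Lambda_d)^K\delta$ in value. If $D\le4K$, then $\iota\le1/\kappa\le\delta$, and Lemma~\ref{lem:ghost}(d) removes the hint at a cost of at most $6\delta$.

Start from $U=W$. The second case is reached after at most $\lceil\log_2d\rceil$ halvings, so there are enough rounds. Since $\val(W)\le\val(Z_0,W)$ and $\val(Z_j)\le\val(S)$,
\[
\Delta(d,R)\le\big(3\lceil\log_2d\rceil(128\Lambda_d)^K+6\big)\delta.
\]
Now $\kappa$ is at most a constant, depending on $K$, times $\delta^{-1-2/K}$. We also have $K/(K+2)\ge1-2\gamma$ and $p\le2^k$. Hence \eqref{eq:conditions} holds with $\delta=C'[(d^\alpha/r)^{1-2\gamma}+d/(mr)]$ for a suitable $C'=C'(k,\gamma)$, unless $r=0$ or this $\delta$ exceeds $1/2$. In those cases we use $\Delta\le1$. In every case,
\[
\Delta(d,R)\le C''\ln^{C''}(ed)\Big[\Big(\frac{d^\alpha}R\Big)^{1-2\gamma}+\frac d{mR}\Big]
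\]
for some $C''=C''(k,\gamma)$. The theorem follows from Lemma~\ref{lem:reduce} when $n\ge4p$, and is trivial otherwise.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
\begin{proof}
Let $w$ be optimal in \eqref{eq:alpha}, and put $a_i=\lfloor d^{w_i}\rfloor$ and $X_i=[a_i]\times\N$. The first components of the factors place each input in a \emph{cell}, $b\in\prod_i[a_i]$. The number of cells, $D$, lies between $2^{-k}d$ and $d$. Also, $a:=\min_{J\in\gJ}\prod_{i\in J}a_i\ge2^{-k}d^\alpha$. Let $\gF$ contain all classifiers that depend only on the cell. Let $\mu_i$ be uniform on $[a_i]\times[N]$, and let each domain freeze the factors in its pattern. Draw independent fair signs, $\tau_b$. We compare the algorithm with the model $b\mapsto\tau_b$ under two choices of $\eta$.

\emph{The first term.} Let $\eta=\beta\tau_b$ on cell $b$, with $\beta=\frac12\min\{1,\sqrt{D/(mn)}\}$. Each cell contains $mn/D$ training inputs on average. Flipping $\tau_b$ therefore changes the law of $S$ by a divergence of at most $3\beta^2mn/D\le3/4$. By Pinsker's inequality, any guess of $\tau_b$ is wrong with probability at least $1/6$. The average excess risk is at least $\beta/6$.

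\emph{The second term.} Put $\theta=\sqrt{a/n}$, draw independent standard Gaussians, $g_i(x_i,b)$, and let
\[
\eta(x)=\sign\Big(\theta\tau_b+\sum_ig_i(x_i,b)\Big)\qquad\text{for $x$ in cell $b$}.
\]
As $N\to\infty$, with probability tending to one, all independently drawn values of each factor in the training set and test point are distinct. Condition on inputs with this property, and let $b$ be the cell of the test point.

Let $n_b$ be the number of training domains whose frozen values are compatible with $b$. For each of them, reveal $\theta\tau_b+\sum_{i\in J}g_i(x_i,b)$. These are independent Gaussian observations with mean $\theta\tau_b$ and variance at least one, and the labels carry no further information about $\tau_b$. Any guess of $\tau_b$ is thus wrong with probability at least $\Phi(-\theta\sqrt{n_b})$. The test label involves only fresh Gaussians, so its mean given $\tau$ and the training set is $\beta\tau_b$, where $\beta=2\Phi(\theta/\sqrt k)-1$.

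Without the conditioning, $\E[n_b]\le n/a$. The function $t\mapsto\Phi(-\theta\sqrt t)$ is convex and decreasing, so the average excess risk is at least $\beta\Phi(-1)-o(1)$. This is of order $\min\{1,\sqrt{a/(kn)}\}$. Taking the larger of the two bounds proves the theorem.
\end{proof}

\section{Proof of Theorem \ref{thm:disjoint}}\label{app:disjoint}
\begin{proof}
By Lemma~\ref{lem:reduce}, and because the theorem is trivial for $n<4p^2$, it suffices to show that
\[
\Delta(d,R)\le16p\,(d^{1/p}+d/m)/R.
\]
Since $\Delta\le1$, we may assume that $s=\lfloor R/(2d^{1/p})\rfloor\ge1$. List the patterns as $J_1,\dots,J_p$, and let $A_l=J_1\cup\dots\cup J_l$. Use rounds of one domain each, with pattern $J_l$ in rounds $(l-1)R+1,\dots,lR$.

We construct hints $U_l$ at $(lR,A_l)$ with rates $D_l=d(2s/R)^l$, starting from $U_0=W$. Given $U_{l-1}$, parts (b) and (c) of Lemma~\ref{lem:ghost} provide a $j\in[(l-1)R,lR)$ with
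\[
b_j(J_l)\le\frac{4d}{mR}\qquad\text{and}\qquad\iota_j(J_l)\le\frac{2D_{l-1}}R=\frac{D_l}s.
\]
If $l<p$, let $U_l$ be the corresponding code of size $s$. It is generated from $(Z_j,U_{l-1},x_{A_l})$, so
\[
I(U_l;Z_\infty|Z_j,x_{A_l})\le I(U_l;U_{l-1}|Z_j,x_{A_l})\le D_l.
\]
Its estimate satisfies $\E(q-\hat q)^2\le b_j(J_l)+1/s$. By monotonicity of the value and \eqref{eq:degrade},
\[
\val(Z_{(l-1)R},U_{l-1})\le\val(Z_{lR},U_l)+\frac{4d}{mR}+\frac1s.
\]
If $l=p$, then $D_p\le1$, and Lemma~\ref{lem:ghost}(d) gives $\val(Z_{(p-1)R},U_{p-1})\le\val(S)+8d/(mR)+4/s$. Adding these inequalities,
\[
\val(W)-\val(S)\le\frac{4(p+1)d}{mR}+\frac{p+3}s.
\]
The claim follows because $1/s\le4d^{1/p}/R$.
\end{proof}

\section{Proof of Theorem \ref{thm:proper}}\label{app:proper}
\begin{proof}
If $\alpha=1$, apply ERM to one example from each domain. These examples are i.i.d., so the excess risk is $O(\sqrt{d/n})$, which is enough. Assume $\alpha<1$. We may also assume $n\ge6p^2$, as the bound is otherwise trivial.

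Except with probability $3p^2/n$, the training set contains $N+2$ groups, each with $R=\lfloor n/(6p)\rfloor$ domains of every pattern. As in Lemma~\ref{lem:reduce}, one group reduces the problem to a subclass with $\ln|\gF|\le d$, at a cost of $C_0\sqrt{d/(mR)}$. A second group supplies $L=mR$ i.i.d.\ points, $u_1,\dots,u_L$, from $\mu$. Call the remaining groups $S^1,\dots,S^N$. Maps from training sets to distributions on a finite class form a compact convex set, so we may again fix a finitely supported prior on $(E,W)$ with $W\in\gF$.

Let $B_{t,l}=(S^1,\dots,S^t,u_1,\dots,u_l)$. The algorithm chooses $0\le t<N$ and $0\le l<L$ uniformly, and returns a draw, $\hat f$, from the posterior of $W$ given $B=B_{t,l}$.

Take $\phi(u)=u^2$. Applying the definition of $\Delta$ to the posterior given $B$,
\[
\E\big(\E[y|B,W,x]-\E[y|B,x]\big)^2=\val(B,W)-\val(B)\le\val(B_{t+1,l})-\val(B_{t,l})+\Delta(d,R).
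\]
Values lie in $[0,1]$, so the average over $t$ is at most $1/N+\Delta(d,R)$. Using $\E\big[W(x)\E[y|B,x]\big]=\E\big[y\,\E[W(x)|B,x]\big]$, we obtain, on average over $t$ and $l$,
\[
\E[yW(x)]\le\E\big[y\,\E[W(x)|B,x]\big]+\sqrt{1/N+\Delta(d,R)}.
\]
The first term on the right uses the posterior of $W$ given $(B,x)$, whereas $\E[y\hat f(x)]$ uses its posterior given $B$. By Pinsker's inequality, they differ by at most $\sqrt{2I(W;x|B)}$. Since $x$ is exchangeable with $u_{l+1}$, the chain rule bounds the average of $I(W;x|B_{t,l})$ over $l$ by $d/L$. The average excess risk is therefore at most
\[
\frac12\Big(N^{-1/2}+\sqrt{\Delta(d,R)}+\sqrt{2d/(mR)}\Big).
\]
The bounds on $\Delta$ from Appendices~\ref{app:main} and~\ref{app:disjoint} complete the proof.
\end{proof}

\end{document}
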